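# Sharp long-time limits of STIRAP shortcuts with decay back to the initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum error of population transfer in a three-level system at long durations $T$. The total Rabi frequency is at most $\Omega_0$, and the intermediate state decays at a fixed rate $\Gamma>0$. When every decay leaves the system, the spin to spring mapping of Evangelakos, Paspalakis and Stefanatos gives the reference value $\pi^2\Gamma/(\Omega_0^2T)$. We prove that when every decay returns to the initial state and the target is stable, the minimum error is asymptotic to $4\pi^2(\Gamma^2+2\Omega_0^2)/(\Omega_0^4T^2)$. The lower bound allows arbitrary phases and detunings. It is attained asymptotically by an explicit monotone mixing angle without jumps, whereas the impulsive spring sequences have an error of order $T^{-4/3}$ in this system. If the target decays to the intermediate state at a small rate $\gamma$, the minimum error is asymptotic to the ground-state energy of a particle in a tilted box. Optimizing the duration then leaves an error of order $\gamma^{2/3}$, with a coefficient set by the first zero of the Airy function. Finally, if the target is stable and a fixed positive fraction of the decays leaves the system, the $1/T$ law returns, and we express its sharp coefficient through an elliptic integral.

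## I. Introduction

In stimulated Raman adiabatic passage (STIRAP), a pump and a Stokes field carry population from a state $|1\rangle$ to a state $|3\rangle$ by slowly rotating a dark superposition of the two [1]. Both fields couple to a decaying state $|2\rangle$. A rotation at finite speed places some population in that state, so the transfer is imperfect when the fields and the duration are limited [2].

This error has been minimized in several settings where the decayed population is lost. Yuan *et al.* solved the problem with a bounded Stokes field and an unbounded pump [3]. Wang, Yan and Chesi obtained perturbatively the loss $\pi^2\Gamma/(\Omega_0^2T)$ for constant total amplitude. When the two end states also decay out of the system at rate $\gamma$, they found a best error $2\pi\sqrt{\Gamma\gamma}/\Omega_0$ [4]. The maximum principle was applied in Refs. [5–7].

Our starting point is the work of Evangelakos, Paspalakis and Stefanatos [8], who mapped the problem to a driven damped spring. Their optimal sequence turns the mixing angle at constant speed, apart from impulses and pauses near the two ends. They identify $\pi^2\Gamma/(\Omega_0^2T)$ as the lowest cost available to the spring. As a realization they mention the three lowest levels of a transmon. In such a ladder, however, $|2\rangle$ relaxes to $|1\rangle$, and the decayed population can be used again. The same is true of Rydberg excitation through a cycling transition.

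Emission inside the system was analyzed for prescribed pulses in Refs. [9,10]. For strong decay with equal rates to $|1\rangle$ and $|3\rangle$, optical pumping is optimal [11], but this uses a decay channel into the target, which a ladder lacks. Decay to $|1\rangle$ alone has served as a test case for numerical optimization [12]. In that case the Liouvillian gap closes exactly at the target, and general adiabatic estimates give only fractional-power upper bounds for a fixed schedule [13]. To our knowledge, neither the optimal power of $T$ nor its coefficient has been determined.

Here we find both. Recycling improves the $1/T$ law to $1/T^2$, and no pulse with bounded pump can improve the resulting coefficient. Pulses of the class used in Ref. [8] reach this limit, but their shape is far from a uniform sweep. We also obtain sharp limits when the target decays slowly and when the recycling is incomplete. The latter result shows that, in the model of Ref. [8] itself, the leading term $\pi^2\Gamma/(\Omega_0^2T)$ cannot be lowered by phases or detunings.

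Section II sets up the problem and states the results. Section III reduces the dynamics to a rate equation and connects it to an eigenvalue problem. Section IV treats the closed ladder, Sec. V treats incomplete recycling, and Sec. VI concludes.

## II. The ladder optimal control problem

Let $P_j=|j\rangle\langle j|$. The density matrix starts from $\rho(0)=P_1$ and obeys

$$
\dot\rho=-i[H,\rho]+\Gamma\Big(r\rho_{22}P_1-\tfrac12\{P_2,\rho\}\Big)+\gamma\Big(\rho_{33}P_2-\tfrac12\{P_3,\rho\}\Big). \tag{1}
$$

Here $r\in[0,1]$ is the fraction of decays from $|2\rangle$ that return to $|1\rangle$. The model of Ref. [8] has $r=\gamma=0$, and the closed ladder has $r=1$.

The Hermitian matrix $H(t)$ is integrable in time, with $H_{12}=\Omega_p/2$, $H_{23}=\Omega_s/2$ and $H_{13}=0$. The Rabi frequencies may be complex, and the diagonal entries (detunings) are arbitrary. We use units with $\Omega_0=1$ and call a pulse *admissible* if

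$$
|\Omega_p(t)|^2+|\Omega_s(t)|^2\le1. \tag{2}
$$

Its error is $\mathcal E=1-\rho_{33}(T)$, and $\mathcal E_*$ is the infimum over admissible pulses. A pulse is *monotone* if the detunings vanish and

$$
\Omega_p=\sin\theta,\qquad \Omega_s=\cos\theta, \tag{3}
$$

with $\theta$ nondecreasing from $0$ to $\pi/2$. This is the class considered in Ref. [8].

The rate $\Gamma>0$ is fixed throughout. The letter $C$ denotes positive constants which may change from line to line. These, and the constants implied by $O(\cdot)$, depend only on $\Gamma$ unless stated otherwise. We write $f\sim g$ for $f/g\to1$, and set

$$
\beta=4\Gamma,\qquad \kappa=\frac{\Gamma}{2+\Gamma^2},\qquad D=\frac\beta\kappa=4(2+\Gamma^2). \tag{4}
$$

The answer for the closed ladder involves the lowest Dirichlet eigenvalue

$$
\lambda(T,\gamma)=\min_{\substack{h(0)=h(T)=0\\ \int h^2dt=1}}\ \int_0^T\big[D\dot h^2+\gamma(T-t)h^2\big]dt. \tag{5}
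$$

It is nonincreasing in $T$, since trial functions can be extended by zero to the left. Rescaling time gives $T^2\lambda(T,\gamma)=\lambda(1,\gamma T^3)$, so $T^2\lambda$ is nondecreasing in $T$. The flat box and the linear potential on a half-line give

$$
\lambda\ge\lambda(T,0)=\frac{\pi^2D}{T^2},\qquad \lambda\ge\lambda(\infty,\gamma)=|a_1|D^{1/3}\gamma^{2/3}, \tag{6}
$$

where $a_1\approx-2.338$ is the first zero of the Airy function. Also $\lambda\le\pi^2D/T'^2+\gamma T'$ for every $T'\le T$. Thus $\lambda\to0$ whenever $T\to\infty$ and $\gamma\to0$.

We shall prove three statements.

**(A)** *Let $r=1$. For all $T>0$ and $\gamma\ge0$, every pulse with $|\Omega_p|\le1$, even with no bound on the Stokes field, satisfies*

$$
\mathcal E\ge(1-C\lambda^{1/8})\,\lambda. \tag{7}
$$

*As $T\to\infty$ and $\gamma\to0$ in any manner, there are monotone pulses with continuous $\theta$ for which $\mathcal E\sim\lambda$. Hence $\mathcal E_*\sim\lambda$.*

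In physical units, two special cases are

$$
\mathcal E_*\sim\frac{4\pi^2(\Gamma^2+2\Omega_0^2)}{\Omega_0^4T^2}\qquad(\gamma=0,\ T\to\infty), \tag{8}
$$

$$
\inf_{T>0}\mathcal E_*\sim|a_1|\left[\frac{4(\Gamma^2+2\Omega_0^2)\gamma^2}{\Omega_0^4}\right]^{1/3}\qquad(\gamma\to0). \tag{9}
$$

For Eq. (9), note that $\mathcal E_*$ is nonincreasing in $T$, because the system can wait in $|1\rangle$.

**(B)** *Let $r=1$ and $\gamma=0$, and fix $\tau\ge0$. Consider monotone pulses for which $\theta$ has constant slope on $(\tau,T-\tau)$ and varies by $O(1/T)$ outside this interval, jumps included. As $T\to\infty$,*

$$
\mathcal E\sim I_0\,\beta\kappa^{-1/3}\Big(\frac{\pi}{2T}\Big)^{4/3},\qquad I_0=\int_0^\infty e^{-s^3/3}ds\approx1.288. \tag{10}
$$

**(C)** *Let $\gamma=0$ and fix $0\le r<1$. As $T\to\infty$,*

$$
\mathcal E_*=\frac{4\Gamma(1-r)K(r)^2}{T}+O(T^{-3/2}),\qquad K(r)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-r\sin^2\theta}}, \tag{11}
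$$

*where the remainder also depends on $r$.*

## III. Mapping to a rate equation and analysis of the reduced problem

For a monotone pulse we use the dark, intermediate and bright states

$$
|d\rangle=\cos\theta|1\rangle-\sin\theta|3\rangle,\qquad |2'\rangle=i|2\rangle,\qquad |b\rangle=\sin\theta|1\rangle+\cos\theta|3\rangle .
$$

In this basis $\rho$ is real. Put

$$
u=\dot\theta,\quad n=\rho_{22},\quad p=\rho_{bb}+n,\quad x=\rho_{bd},\quad y=\rho_{2'd},\quad c=\rho_{b2'} .
$$

For $\gamma=0$, Eq. (1) gives

$$
\begin{aligned}
\dot x&=\tfrac12y+u(\rho_{dd}-\rho_{bb})+r\Gamma n\sin\theta\cos\theta,\\
\dot y&=-\tfrac12x-\tfrac\Gamma2y-uc,\\
\dot n&=-\Gamma n-c,\\
\dot c&=uy+n-\tfrac12p-\tfrac\Gamma2c,\\
\dot p&=2ux-\Gamma(1-r\sin^2\theta)\,n .
\end{aligned} \tag{12}
$$

Target decay adds $O(\gamma)$ to each line. Its contribution to $\dot p$ is $\gamma_p=\gamma\langle d|P_3\rho|d\rangle\le\gamma$.

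The first two lines contain the spring of Ref. [8], now formed by two coherences. The next two describe the population outside the dark state as a driven two-level system. Define $G=4(\Gamma x+y)$ and $S=2c-\Gamma n$. Positivity of $\rho$ gives $|x|,|y|\le\sqrt p$ and $|c|\le p$, so $|G|\le C\sqrt p$ and $|S|\le Cp$. Wherever $0\le u\le1$, the first four lines of Eq. (12) yield

$$
2x=\beta u\operatorname{tr}\rho-\dot G+O(p+\gamma), \tag{13}
$$

$$
\Gamma n=\kappa\,(p+\dot S-2uy)+O(\gamma). \tag{14}
$$

Now let $r=1$, so that $\operatorname{tr}\rho=1$ and $\mathcal E=p(T)$. With $\epsilon=\cos\theta$, we absorb the derivatives in Eqs. (13) and (14) into the variable

$$
\tilde p=p+uG+\kappa\epsilon^2S. \tag{15}
$$

Substituting in the last line of Eq. (12), and using $\epsilon^2u\sqrt p\le\epsilon u^2+\epsilon^3p$, we obtain

$$
\dot{\tilde p}=\beta u^2+\gamma_p-\kappa\epsilon^2\tilde p+R, \tag{16}
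$$

$$
|R|\le C\big[\epsilon u^2+(u+\epsilon^3)p+|\dot u|\sqrt p+(u+\epsilon^2)\gamma\big]. \tag{17}
$$

These hold on any interval where $\theta$ is twice continuously differentiable and $u\le1$. For sufficiently small $\epsilon$, Eq. (15) also implies

$$
|\tilde p-p|\le C(u\sqrt p+\epsilon^2p),\qquad p\le2\tilde p+Cu^2. \tag{18}
$$

Equation (16) exhibits the tradeoff. Turning the dark state creates errors at the spring rate $\beta u^2$. Recycling removes them at the rate $\kappa\cos^2\theta$, which vanishes at the target. Near the target $u\approx-\dot\epsilon$, and dropping $R$ suggests the cost $\int q(\beta\dot\epsilon^2+\gamma)dt$, where $q(t)$ is the fraction of the errors made at time $t$ that survive until $T$.

This nonlinear cost becomes quadratic after a change of variable. For a constant $k>0$ and a continuously differentiable function $\xi\ge0$, let

$$
q(t)=\exp\Big(-k\int_t^T\xi^2dt'\Big),\qquad h=\sqrt{kq}\,\xi. \tag{19}
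$$

Then $\dot q=h^2$ and $\dot h=\sqrt{kq}\,(\dot\xi+k\xi^3/2)$. Squaring the second relation, and integrating by parts with the first, gives

$$
\dot h^2=kq\dot\xi^2+\frac{k^2}{4}\frac{d}{dt}(q\xi^4), \tag{20}
$$

$$
\int_{t_0}^Tq\,dt=(T-t_0)q(t_0)+\int_{t_0}^T(T-t)h^2dt. \tag{21}
$$

For $k=\kappa$, the cost $\int q(\beta\dot\xi^2+\gamma)dt$ therefore equals the functional in Eq. (5), up to boundary terms.

## IV. Solutions to the closed ladder problem

### A. The sub-optimal spring sequences

In both impulsive sequences of Ref. [8], constructed there for $\Gamma<2$, the lengths of the two pauses depend only on $\Gamma$. The impulses are fixed multiples of the singular control, and the total area is $\pi/2$. Both sequences thus satisfy the hypothesis of (B), as does the linear ramp. In this subsection, constants may depend on the family of pulses.

The constant slope is $u=\pi/(2T)+O(T^{-2})$. On the interval $T-T^{3/4}<t<T-\tau$, put $s=T-\tau-t$. There we have

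$$
\dot u=0,\qquad \epsilon=\sin[us+O(1/T)]=O(T^{-1/4}),\qquad \int u\,dt=O(T^{-1/4}).
$$

By Eqs. (16)–(18), $\dot{\tilde p}$ lies between the two expressions

$$
(1\pm CT^{-1/4})\beta u^2-\big[(1\mp CT^{-1/4})\kappa\epsilon^2\mp Cu\big]\tilde p .
$$

We integrate these linear inequalities. The value of $\tilde p$ at the start of the interval is bounded, and it is damped by a factor $O(e^{-T^{1/4}/C})$. Up to this term, both bounds on the final value of $\tilde p$ have the form

$$
[1+o(1)]\,\beta u^2\int_0^{T^{3/4}-\tau}\exp\Big\{-[1+o(1)]\frac{\kappa u^2s^3}{3}\Big\}ds\sim I_0\beta\kappa^{-1/3}u^{4/3}.
$$

By Eq. (18), $p$ has the same asymptotic value.

During the remaining time, Eq. (12) gives $|d\sqrt p/dt|\le u+\Gamma\epsilon^2/2$. A jump of $\theta$ changes $\sqrt p$ by at most the size of the jump. Hence $\sqrt p$, which is of order $T^{-2/3}$, changes by only $O(1/T)$. This proves (B).

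### B. Asymptotically optimal control

Let $h$ be the positive minimizer in Eq. (5), and choose

$$
\cot\theta(t)=\xi(t)=\frac{h(t)}{\sqrt{\kappa q(t)}},\qquad q(t)=\int_0^th^2dt'. \tag{22}
$$

The same functional form is known as the coupling that captures a photon of prescribed waveform in a cavity [14]. For $\gamma=0$ the function $h$ is a sine, and

$$
\tan^2\theta(t)=\kappa\,\frac{t-\frac{T}{2\pi}\sin(2\pi t/T)}{2\sin^2(\pi t/T)}. \tag{23}
$$

For every $\gamma$ the angle is continuous. It starts as $\sqrt{\kappa t/3}$, is smooth for $t>0$, and ends at $\pi/2$.

To check monotonicity, we use $D\ddot h=[\gamma(T-t)-\lambda]h$. The quantity $h\ddot h-\dot h^2$ is negative at $t=0$ and has derivative $-\gamma h^2/D\le0$. Hence $\dot h/h$ is strictly decreasing, and

$$
h(t)^2=\int_0^t2\frac{\dot h}{h}h^2dt'>2\frac{\dot h(t)}{h(t)}q(t).
$$

This says that $h^2/q$ decreases, so $\theta$ increases.

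The functions in Eq. (22) satisfy Eq. (19) with $k=\kappa$, and $q\xi^4$ vanishes at both ends. Equations (20) and (21) give

$$
\int_0^Tq\,(\beta\dot\xi^2+\gamma)\,dt=\lambda. \tag{24}
$$

We next control the remainder $R$. Suppose first that $g=\gamma T^3\le g_0$, and let constants depend on $g_0$. Write $h=T^{-1/2}\phi_g(s)$ with $s=t/T$. The functions $\phi_g(s)/s$ and $s^{-3}\int_0^s\phi_g^2$ are smooth on $[0,1]$. They depend continuously on $g$, together with their derivatives, because the lowest eigenvalue is simple. The second function is strictly positive, since $\phi_g'(0)>0$. It follows that

$$
q\le C(t/T)^3,\qquad |d^j\xi/dt^j|\le Ct^{-1/2-j}\quad(j=0,1,2). \tag{25}
$$

For $t\ge1$ we then have $\epsilon\le\xi$, $u\le|\dot\xi|$, $|\dot u|\le Ct^{-5/2}$, $\xi^2-\epsilon^2=O(t^{-2})$ and $\gamma\le g_0t^{-3}$. Also $t^{-5/2}\sqrt p\le t^{-3/2}p+t^{-7/2}$. For $t$ beyond a sufficiently large constant $t_1$, Eqs. (16)–(18) therefore imply

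$$
\dot{\tilde p}\le\beta\dot\xi^2+\gamma+Ct^{-7/2}-(\kappa\xi^2-Ct^{-3/2})\,\tilde p .
$$

The integrating factor from $t$ to $T$ is at most $q(t)(1+Ct^{-1/2})$, and $\tilde p(t_1)\le C$. Since $\beta\dot\xi^2+\gamma\le Ct^{-3}$, Eqs. (24) and (25) give

$$
\tilde p(T)\le Cq(t_1)+\lambda+C\int_{t_1}^Tq\,t^{-7/2}dt\le\lambda+CT^{-5/2}.
$$

At $t=T$ we have $\epsilon=0$ and $u=O(T^{-3/2})$. The second inequality in Eq. (18) gives $p(T)=O(T^{-2})$, and the first then gives

$$
\mathcal E\le\lambda+CT^{-5/2}\le(1+CT^{-1/2})\lambda. \tag{26}
$$

If $\gamma T^3>g_0$, we first keep $\theta=0$, which leaves the system in $|1\rangle$. We apply the pulse (22) during the last $T'=(g_0/\gamma)^{1/3}$ units of time. Then

$$
\frac{\mathcal E}{\lambda(T,\gamma)}\le(1+CT'^{-1/2})\,\frac{\lambda(T',\gamma)}{\lambda(\infty,\gamma)} .
$$

By scaling, the last ratio depends only on $g_0$, and it tends to one as $g_0\to\infty$. Taking first $T\to\infty$ and $\gamma\to0$, and then $g_0\to\infty$, proves the upper bound in (A).

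### C. Lower bound for arbitrary controls

A general pulse need not have a slowly moving dark state, so Eq. (16) is unavailable. We work instead with quantities whose equations contain neither the Stokes field nor the detunings. The use of invariants of the unbounded controls follows the spirit of Refs. [3,15]. Define

$$
\begin{gathered}
m=\rho_{11},\qquad N=\rho_{22}\rho_{33}-|\rho_{23}|^2,\qquad M=m+N,\\
\eta=\tfrac12\big[(\operatorname{tr}\rho)^2-\operatorname{tr}\rho^2\big],
\end{gathered} \tag{27}
$$

and put $Y=\sqrt{(\rho^2)_{22}}$. The impurity $\eta$ will replace $p$, and $M$ will replace $\cos^2\theta$.

Let $r=1$, $|\Omega_p|\le1$ and $\gamma\le\Gamma$. In the Appendix we show that $\eta\le M$ and that, almost everywhere,

$$
\dot M\ge-\sqrt M\,Y, \tag{28}
$$

$$
\dot\eta\ge\Gamma Y^2-\frac{\Gamma m}{1-m}(Y^2+N)+\gamma(1-3M-2Y^2)\qquad(m<1), \tag{29}
$$

$$
\Gamma N\le\kappa\big[(1+2m)\eta-\dot F\big]+C\gamma. \tag{30}
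$$

Here $F$ is an absolutely continuous function with $|F|\le C\eta$. The last inequality is what fixes the sharp constant. It shows that, near the target and up to a total derivative, no modulation recycles errors faster than a constant resonant pump.

It suffices to prove Eq. (7) when $\lambda$ is small and $\mathcal E\le\lambda$. Put $\delta=\lambda^{1/8}$. Equation (6) gives $T\ge\delta^{-4}$ and $\gamma\le\delta^{12}\le\Gamma$. We now take

$$
\xi(t)=\sqrt{\mathcal E}+\frac12\int_t^TY\,dt', \tag{31}
$$

so that $\Gamma Y^2=\beta\dot\xi^2$. Since $M(T)\le\rho_{11}(T)+\rho_{22}(T)=\mathcal E$, Eq. (28) implies $m,\eta\le M\le\xi^2$. In particular $\xi(0)\ge1$, while $\xi(T)<\delta$. Choose $t_0$ with $\xi(t_0)=\delta$.

On $[t_0,T]$ we have $\xi\le\delta$. With $\kappa_0=\kappa/(1-\delta^2)$, Eqs. (29) and (30) combine to give

$$
\dot\eta\ge(1-C\delta)(\beta\dot\xi^2+\gamma)-\kappa_0\xi^2\big[(1+2\delta^2)\eta-\dot F\big].
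$$

Set $\tilde\eta=\eta-\kappa_0\xi^2F$, so that $|\tilde\eta-\eta|\le C\delta^2\eta$. In its derivative the term $\dot F$ cancels. The new term $-2\kappa_0\xi\dot\xi F$ is controlled by

$$
2\xi|\dot\xi|\eta\le\sqrt\eta\,(\dot\xi^2+\xi^2\eta)\le\delta(\dot\xi^2+\xi^2\eta).
$$

Consequently, for a constant $k=(1+C\delta)\kappa$,

$$
\dot{\tilde\eta}\ge(1-C\delta)(\beta\dot\xi^2+\gamma)-k\xi^2\tilde\eta. \tag{32}
$$

The rate equation has thus become an inequality valid for every pulse. Define $q$ and $h$ by Eq. (19). We integrate Eq. (32), using $\tilde\eta(t_0)\ge0$ and $\eta(T)\le\mathcal E$, and find

$$
\int_{t_0}^Tq\,(\beta\dot\xi^2+\gamma)\,dt\le(1+C\delta)\mathcal E. \tag{33}
$$

It remains to turn $h$ into a trial function for Eq. (5). Let $q_0=q(t_0)$, $\nu=1/\delta$ and $\ell=1/(k\delta^3)$. On $[t_0-\ell,t_0]$ we extend $h$ by

$$
h(t)=h(t_0)\Big(1+\frac{t-t_0}{\ell}\Big)^{(\nu-1)/2}.
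$$

Since $h(t_0)^2=kq_0\delta^2$, this piece has

$$
\int h^2dt=q_0,\qquad \int\dot h^2dt=\frac{(\nu-1)^2}{\nu(\nu-2)}B\le(1+\delta)B,\qquad B=\frac{k^2q_0\delta^4}{4}.
$$

On $[T,T+\ell]$ we let $h$ fall linearly from $\sqrt{k\mathcal E}$ to zero. This piece has $\int h^2dt=\mathcal E/(3\delta^3)\le1$ and $\int\dot h^2dt=k^2\delta^3\mathcal E$.

On the middle piece, $\int h^2dt=1-q_0$, and Eq. (20) gives

$$
\int_{t_0}^T\dot h^2dt+B=k\int_{t_0}^Tq\dot\xi^2dt+\frac{k^2\mathcal E^2}{4}.
$$

The extended function vanishes at both ends and has $1\le\int h^2dt\le2$. Adding the three pieces, and using Eq. (21), we obtain

$$
\begin{aligned}
D\int\dot h^2dt&\le(1+C\delta)\beta\int_{t_0}^Tq\dot\xi^2dt+C\delta\mathcal E,\\
\int(T+\ell-t)h^2dt&\le\int_{t_0}^Tq\,dt+4\ell .
\end{aligned}
$$

Its interval of definition has length at most $T+2\ell$. Equations (5) and (33) therefore yield

$$
\lambda(T+2\ell,\gamma)\le(1+C\delta)\mathcal E+4\gamma\ell. \tag{34}
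$$

The left side is at least $(1+2\ell/T)^{-2}\lambda$, because $T^2\lambda$ is nondecreasing. Finally, $\ell/T\le C\delta$ and $\gamma\ell\le C\delta\lambda$. This proves Eq. (7) and completes the proof of (A).

## V. Application to the system with incomplete recycling

We now take $\gamma=0$ and $r<1$, and let constants depend on $r$ as well. Define

$$
w(\theta)=\frac{1-r}{1-r\sin^2\theta},\qquad L=\int_0^{\pi/2}\sqrt w\,d\theta=\sqrt{1-r}\,K(r). \tag{35}
$$

The weight $w$ is nondecreasing, with $w(\pi/2)=1$. It can be read as the probability that a scattered atom leaves the system before it returns to the dark state. The total population lost is

$$
1-\operatorname{tr}\rho(T)=(1-r)\Gamma\int_0^Tn\,dt\le\mathcal E. \tag{36}
$$

For the upper bound we choose the monotone pulse with $u=L/(T\sqrt{w(\theta)})$. This is motion at constant speed in a weighted metric, as in the optimal schedules for dephasing of Ref. [16]. It has $u=O(1/T)$ and $\dot u=O(T^{-2})$.

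The last line of Eq. (12) reads $(1-r)\Gamma n=w(2ux-\dot p)$. The error is the sum of $p(T)$ and the loss (36), so an integration by parts gives

$$
\mathcal E=\int_0^T(2wux+\dot w\,p)\,dt .
$$

Let $\Pi=\int_0^Tp\,dt$. We insert Eq. (13), integrate the term $\dot G$ by parts, and use $p(T)\le\mathcal E$. The result is

$$
\mathcal E\le\frac{\beta L^2}{T}+\frac CT\Big(\Pi+\sqrt{\mathcal E}+\sqrt{\Pi/T}\Big). \tag{37}
$$

Integrating Eq. (14) and using Eq. (36) gives $\Pi\le C\mathcal E+C\sqrt{\Pi/T}$, hence $\Pi\le C(\mathcal E+1/T)$. Since $\mathcal E\le1$, Eq. (37) first shows that $\mathcal E=O(1/T)$. Used again, it gives $\mathcal E\le\beta L^2/T+O(T^{-3/2})$.

For the lower bound it is now enough to consider admissible pulses with $\mathcal E\le C/T$. Then $\int n\,dt=O(1/T)$. Because $n(0)=0$ and $|\dot n|\le C$, we also have $n=O(T^{-1/2})$ uniformly in time. With $m$, $\eta$ and $Y$ defined as before, Eq. (1) gives

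$$
\dot\eta=\Gamma Y^2-\Gamma n\big[(1-r)\operatorname{tr}\rho+rm\big]. \tag{38}
$$

Since $Y^2\le n$, it follows that $\eta=O(1/T)$ and $\operatorname{tr}\rho^2=1-O(1/T)$. The positive matrix $\rho-\rho^2$ thus has trace $O(1/T)$.

Put $X_j=\sqrt{(\rho^2)_{jj}}$ for $j=1,3$. The Hamiltonian contributions to $dX_1^2/dt$ and $dX_3^2/dt$ have modulus at most $|\Omega_p|X_1Y$ and $|\Omega_s|X_3Y$. The dissipative contributions are $\Gamma(2rmn-|\rho_{12}|^2)$ and $-\Gamma|\rho_{23}|^2$, which are $O(nX_1)$ and $O(nX_3)$, respectively. Moreover, $X_1^2+X_3^2=\operatorname{tr}\rho^2-Y^2=1-O(T^{-1/2})$. By the constraint (2), the polar angle $\alpha$ of the vector $(X_1,X_3)$ obeys

$$
|\dot\alpha|\le\tfrac12(1+CT^{-1/2})Y+Cn. \tag{39}
$$

It runs from $0$ to $\pi/2-O(T^{-1/2})$, and $m\le\cos^2\alpha+C/T$.

Let $\vartheta(t)=\min_{t\le t'\le T}\alpha(t')$. This function is nondecreasing and has the same endpoint values as $\alpha$. It satisfies $\vartheta\le\alpha$ and $\dot\vartheta\le|\dot\alpha|$ almost everywhere. The bracket in Eq. (38) is therefore at most $1-r\sin^2\vartheta+C/T$.

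We multiply Eq. (38) by $w=w(\vartheta)$ and integrate. Since $w\le1$ is nondecreasing and $\eta\ge0$, we have $\int w\dot\eta\,dt\le\eta(T)$. Also $\eta\le\frac12[(\operatorname{tr}\rho)^2-\rho_{33}^2]\le\operatorname{tr}\rho-\rho_{33}$. Together with Eq. (36), these give

$$
\Gamma\int_0^TwY^2dt\le\eta(T)+1-\operatorname{tr}\rho(T)+CT^{-2}\le\mathcal E+CT^{-2}. \tag{40}
$$

On the other hand, Eq. (39) and the Cauchy–Schwarz inequality give

$$
L-CT^{-1/2}\le\int_0^T\sqrt w\,\dot\vartheta\,dt\le\frac{1+CT^{-1/2}}{2}\Big(T\int_0^TwY^2dt\Big)^{1/2}+\frac CT .
$$

Combining this with Eq. (40), we obtain $\mathcal E\ge\beta L^2/T-O(T^{-3/2})$, which proves (C).

At $r=0$ the coefficient $\beta L^2$ equals the value $\pi^2\Gamma$ of Refs. [4,8]. It is strictly smaller for $r>0$. It tends to zero as $r\to1$, and at $r=1$ the law (8) takes over.

## VI. Conclusion

We found that the long-time limit of STIRAP depends on where the decayed population goes. For a stable target, any fixed leak out of the system enforces the $1/T$ law of the spring problem, with the sharp coefficient (11). If all decays return to the initial state, the minimum error is of order $T^{-2}$, and the impulsive spring sequences exceed it by a factor of order $T^{2/3}$. The asymptotically optimal mixing angle comes close to $\pi/2$ early and spends most of the time completing the last part of the rotation, where errors are hardest to repair. A slowly decaying target tilts the box in Eq. (5) and produces the $\gamma^{2/3}$ floor (9).

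These results are asymptotic at fixed $\Gamma$, and we have not determined the exact optimum at finite $T$. The remainders are not uniform as $\Gamma\to0$: the coefficient in Eq. (8) tends to $8\pi^2/\Omega_0^2$, although lossless transfer can be perfect. The rate equation indicates that the $T^{-2}$ regime requires $\kappa T\gg1$, whereas the example $\Gamma=0.1$, $T=20$ of Ref. [8] has $\kappa T\approx1$. We have also neglected dephasing and required a long-lived target. The last condition suits a Rydberg ladder better than an ordinary transmon.

## Appendix: Derivation of inequalities (28)–(30)

Let $r=1$, so that $\operatorname{tr}\rho=1$. By the Cayley–Hamilton theorem, the adjugate of $\rho$ is

$$
A=\rho^2-\rho+\eta\,\mathbb 1 .
$$

It is positive semidefinite, with $\operatorname{tr}A=\eta$, $A_{11}=N$ and $A_{33}=mn-|\rho_{12}|^2$. Its first two diagonal entries give

$$
M=(\rho^2)_{11}+\eta,\qquad n=Y^2+N+A_{33}. \tag{A1}
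$$

In particular, $N\le\eta\le M$, $n\le Y^2+\eta$, and $(1-m)n\le Y^2+N$.

Under the Hamiltonian part of Eq. (1), $A$ evolves by the same commutator as $\rho$. Adding the dissipative terms, and using $\rho_{21}+A_{21}=(\rho^2)_{21}$, we find

$$
\dot N=\operatorname{Im}(\Omega_pA_{21})-(\Gamma+\gamma)N+\gamma\rho_{33}^2, \tag{A2}
$$

$$
\dot M=\operatorname{Im}\big[\Omega_p(\rho^2)_{21}\big]+\Gamma(n-N)+\gamma(\rho_{33}^2-N), \tag{A3}
$$

$$
\dot\eta=\Gamma(Y^2-mn)+\gamma\big[(\rho^2)_{33}-n\rho_{33}\big]. \tag{A4}
$$

The first term of Eq. (A3) has modulus at most $\sqrt{(\rho^2)_{11}}\,Y\le\sqrt M\,Y$. Since $\gamma\le\Gamma$ and $N\le n\rho_{33}$, the other two terms sum to at least

$$
\gamma(n+\rho_{33}^2-2n\rho_{33})\ge\gamma(n-\rho_{33})^2\ge0 .
$$

This proves Eq. (28).

In Eq. (A4) we have $(\rho^2)_{33}=1-2\eta-(\rho^2)_{11}-Y^2$ and $n\rho_{33}\le Y^2+\eta$. The bracket is therefore at least $1-3M-2Y^2$. Together with $(1-m)n\le Y^2+N$, this proves Eq. (29).

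For the last inequality, let $\Delta=\sqrt{\det\rho}$. Newton's inequality $\eta^2\ge3\det\rho$ gives $\Delta\le\eta$. By Jacobi's formula,

$$
\frac{d\Delta^2}{dt}=\operatorname{tr}(A\dot\rho)=\Gamma nN+\gamma\rho_{33}A_{22}-(\Gamma+\gamma)\Delta^2 .
$$

Thus $e^{(\Gamma+\gamma)t}\Delta^2$ is continuously differentiable and nondecreasing. It follows that $\Delta$ is absolutely continuous and can vanish only on an initial interval, where the same equation forces $N=0$. Using $nN\ge N^2\ge2N\Delta-\Delta^2$ where $\Delta>0$, we get almost everywhere

$$
\dot\Delta\ge\Gamma(N-\Delta)-\gamma. \tag{A5}
$$

The adjugate of $A$ is $\Delta^2\rho$. Adding its second and third diagonal entries gives

$$
N(\eta-N)=|A_{12}|^2+|A_{13}|^2+(1-m)\Delta^2 .
$$

For $N>0$ we divide by $N$ and use the bounds $|A_{12}|^2/N\ge2\Gamma|A_{12}|-\Gamma^2N$ and $\Delta^2/N\ge2\Delta-N$. Since $\Delta\le\eta$, this yields

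$$
(1+2m)\eta\ge2\Gamma|A_{12}|-\Gamma^2N+2\Delta. \tag{A6}
$$

If $N=0$, then $A_{12}=\Delta=0$ and Eq. (A6) holds as well.

Finally, Eq. (A2) gives $|A_{12}|\ge\dot N+\Gamma N-\gamma$, and Eq. (A5) gives $\Delta\ge N-(\dot\Delta+\gamma)/\Gamma$. Substituting both in Eq. (A6), we obtain

$$
(1+2m)\eta\ge(2+\Gamma^2)N+\dot F-C\gamma,\qquad F=2\Gamma N-\frac{2\Delta}{\Gamma}.
$$

Here $|F|\le C\eta$, and multiplication by $\kappa$ gives Eq. (30).
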